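# Straggler-Aware Client Sampling for Federated Learning Is Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous federated learning (FL), a round lasts as long as its slowest sampled client. Luo, Xiao, Wang, Huang and Tassiulas reduced the choice of sampling probabilities to a non-convex program that couples the expected maximum of $K$ sampled round times with a variance term. This program has so far been handled by surrogates or local search. We show that it can be solved globally, to relative error $\delta$, in time polynomial in the input length, $K$ and $\log(1/\delta)$. If the number of rounds is treated as continuous, the operation count is nearly linear in the number $N$ of clients. The proof places all stationary points on one curve. Although this curve can oscillate exponentially often, it is analytic and nearly constant on a disc of radius $1/(100K^2)$ around every local minimum, for every instance. In comparison, the standard surrogate loses a factor of exactly $K$ in the worst case, local minima can be arbitrarily bad, and there can be $2^N-1$ stationary points. With independent random round times, the problem becomes NP-hard.

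## I. Introduction

An FL server usually contacts only a few clients per round. Clients with large or atypical datasets should be sampled often, because this reduces the number of rounds. Slow clients should be sampled rarely, because one of them delays the whole round.

Luo et al. [1] expressed this tension as an optimization problem over the sampling distribution, which they called P2. Its objective contains the exact expected time of the slowest of $K$ independent draws. To obtain an algorithm, they replaced this maximum by the mean time of one draw. Later work uses similar replacements [2], [3], or keeps the maximum and runs local search from several starting points [4]. Neither approach guarantees a near-optimal solution of P2.

**Key Question:** *Is the straggler effect a real computational obstacle, or can P2 be solved like a convex program, at a cost polynomial in the number of correct digits?*

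Three difficulties arise. (1) The expected round time is concave in the sampling probabilities, which creates bad local minima. (2) The optimality conditions can have exponentially many solutions. (3) These conditions form a recursion that can amplify errors exponentially in $N$. Our contributions are the following.

- *Sensitivity Bound at Local Minima:* We prove that exponential amplification never occurs at a local minimum. There the recursion is analytic on a disc whose radius depends only on $K$ (Theorem 1).
- *Global Optimization Algorithm:* We solve P2 in polynomial time, both with a continuous number of rounds (Theorem 2) and with its original integer constraint (Theorem 3).
- *Limit of Tractability:* Time-varying round times were left open in [1]. We show that independent two-valued round times already make the problem NP-hard (Theorem 4).
- *Comparison with Existing Methods:* We determine the worst-case loss of the surrogate in [1], and exhibit instances that defeat local search and enumeration (Propositions 1–3).

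## II. Related Work

One line of work designs the sampling distribution. Variance-optimal sampling without round times is studied in [6]. The wall-clock formulation of [1] was extended to shared bandwidth in [2] and to independent participation in [3], in both cases through bounds on the round time. Vardhan et al. [5] combine the expected maximum with a different measure of heterogeneity. The closest work is by Lin and Ding [4]. They study the exact objective, derive the optimality recursion (3) below, and analyze two latency classes. For general instances they use multi-start local search.

Another line concerns optimization along a chain. In cumulative coordinates, the Lagrangian of P2 is a submodular function on a path. Discretization and general submodular methods [7], [8] therefore apply, but their cost grows as a power of $1/\delta$. Solving a chain one variable at a time, known as shooting, is also standard; see [9, Sec. 1.2.2] for convex problems. We use classical discrete Sturm theory [10], which relates the inertia of a tridiagonal Hessian to sign changes. Related ordering arguments underlie the theory of minimizing chains [11]. These tools alone do not make shooting stable: nondegenerate minimizing periodic orbits of twist maps are exponentially unstable [12].

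The new ingredient here is that, for P2, control of signs yields control of magnitudes, uniformly in $N$. To our knowledge, this gives the first global algorithm for P2 whose cost is polynomial in $\log(1/\delta)$.

Section III states the model, Section IV proves the sensitivity bound, and Section V gives the algorithms and the hardness result. Section VI examines the baselines, and Section VII concludes.

## III. Preliminaries and System Model

### A. FL with Client Sampling

Client $i\in\{1,\dots,N\}$ has data weight $p_i>0$, gradient bound $G_i>0$ and round time $t_i$, where $0<t_1\le\dots\le t_N$. In each round the server draws $K$ clients independently from a distribution $\mathbf q$ and weights each received update by $p_i/(Kq_i)$. We assume $N,K\ge2$. Throughout, $\mathbf q$ ranges over the open probability simplex.

Theorem 1 of [1] bounds the expected optimality gap after $R$ rounds by $(\alpha\sum_i p_i^2G_i^2/q_i+\beta)/R$. We use this bound only to define the objective, and allow any $\alpha>0$ and $\beta\ge0$.

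### B. Variance and Round Time

For a target gap $\epsilon$, put
$$Z=\sum_ip_iG_i,\qquad a_i=\frac{p_iG_i}{Z},\qquad b=\frac{\beta}{\alpha Z^2},\qquad \gamma=\frac{\epsilon}{\alpha Z^2}.$$
With $Q_i=q_1+\dots+q_i$ and $\Delta_i=t_{i+1}-t_i$, the variance term and the expected round time are
$$V(\mathbf q)=b+\sum_{i=1}^N\frac{a_i^2}{q_i},\tag{1}$$
$$T(\mathbf q)=\sum_{i_1,\dots,i_K}q_{i_1}\cdots q_{i_K}\max_k t_{i_k}=t_N-\sum_{i=1}^{N-1}\Delta_iQ_i^K.\tag{2}$$
The function $V$ is strictly convex, with minimum $1+b$ at $\mathbf q=\mathbf a$. This point is the "statistical sampling" rule of [1].

### C. Problem Formulation

In this notation, the problem of [1] is
$$\textbf{P2:}\qquad \min_{\mathbf q,\ R\in\mathbb Z^+}\ R\,T(\mathbf q)\quad\text{s.t.}\quad V(\mathbf q)\le\gamma R.$$
Relaxing $R$ to a real number, as in [1], gives
$$\textbf{P2}':\qquad J^*=\min_{\mathbf q}J(\mathbf q),\qquad J=T\,V.$$
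Both minima exist, because $T\ge t_1$ and $V\to\infty$ at the boundary. In examples for P2′ we may leave $\mathbf a$ unnormalized, since rescaling $(a_i^2)$ and $b$ together only rescales $J$.

Inputs are rational. For $0<\delta<1$, a *$\delta$-solution* is a feasible point whose value is at most $1+\delta$ times the optimum. *Polynomial time* means time polynomial in the input length, $K$ and $\log(1/\delta)$.

## IV. Sensitivity Bound for Locally Optimal Sampling

We first reduce the search to one parameter, and then bound the effect of perturbing it.

### A. A Curve Through All Stationary Points

Let $\theta>0$. Differentiating in $Q_i$ shows that $\mathbf q$ is stationary for $V+\theta T$ exactly when
$$\frac{a_{i+1}^2}{q_{i+1}^2}=\frac{a_i^2}{q_i^2}+K\theta\,\Delta_iQ_i^{K-1}\qquad(1\le i<N).\tag{3}$$
Stationarity for $J$ is the case $\theta=V(\mathbf q)/T(\mathbf q)$, as in [4, Thm. 2].

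The multiplier can be scaled away. For $s\in\mathbb R$, set $u_1=e^s$, $X_1=a_1e^s$, and
$$u_{i+1}=\big(u_i^{-2}+\Delta_iX_i^{K-1}\big)^{-1/2},\qquad X_{i+1}=X_i+a_{i+1}u_{i+1}.\tag{4}$$
Define
$$q_i(s)=a_iu_i/X_N,\qquad \theta(s)=X_N^{K+1}/K.$$
We write $T(s)$, $V(s)$ and $J(s)$ for the values at $\mathbf q(s)$. The *index* of $s$ is the number of negative eigenvalues of the Hessian of $V+\theta T$ on the simplex at $\mathbf q(s)$, with $\theta=\theta(s)$ held fixed.

**Lemma 1. (Stationary Curve)**

*(i) A pair $(\mathbf q,\theta)$ satisfies (3) if and only if it equals $(\mathbf q(s),\theta(s))$ for some $s$. In that case*
$$e^s=(K\theta)^{1/(K+1)}\,q_1/a_1,\qquad 1\le q_1/a_1\le1/a_1.\tag{5}$$

*(ii) Every local minimizer of $J$ is $\mathbf q(s)$ for some $s$ of index $0$. For a global minimizer, this $s$ lies in $[s_0,s_0+\Lambda]$, where*
$$s_0=\frac{\ln(K(1+b)/t_N)}{K+1},\qquad \Lambda=\ln\frac1{a_1}+\frac{2}{K+1}\ln\frac{t_N}{t_1}.$$

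*Proof.* (i) Multiplying the recursion for $u_i^{-2}$ by $X_N^2$ gives (3). Conversely, if (3) holds, then $u_i=(K\theta)^{1/(K+1)}q_i/a_i$ solves (4). By (3), the ratios $q_i/a_i$ are non-increasing. Their $\mathbf a$-weighted mean is $1$, so $q_1/a_1\ge1$.

(ii) Take $\theta=V/T$ at the minimizer. Then $V+\theta T\ge2\sqrt{\theta J}$ everywhere, with equality at the minimizer. So this point locally minimizes $V+\theta T$ and has index $0$. At a global minimizer,
$$\frac{1+b}{t_N}\le\theta=\frac{J^*}{T^2}\le\frac{J(\mathbf a)}{t_1^2}\le\frac{(1+b)t_N}{t_1^2}.$$
Now apply (5). ∎

### B. Linearized Recursion

Fix $s$, and put
$$\kappa=\frac{K-1}2,\qquad g_i=1-\frac{u_{i+1}^2}{u_i^2}\in[0,1),\qquad h_i=1-\frac{X_i}{X_{i+1}}\in(0,1).$$
Write $X_i(s+z)=X_ie^{\xi_i}$ and $u_i(s+z)=u_ie^{\eta_i}$, and let $\varphi_g(y)=\ln(1+g(e^y-1))$. By (4), the state $(\xi,\eta)$ starts at $(z,z)$. For each $i=1,\dots,N-1$ it undergoes a *delay step* and then a *mass step*:
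$$\eta\leftarrow\eta-\tfrac12\varphi_{g_i}(2\eta+2\kappa\xi),\qquad \xi\leftarrow\xi+\varphi_{h_i}(\eta-\xi).\tag{6}$$
Replacing $\varphi_g(y)$ by $gy$ gives the linear steps
$$\eta\leftarrow(1-g_i)\eta+g_i(-\kappa\xi),\qquad \xi\leftarrow(1-h_i)\xi+h_i\eta.\tag{7}$$

An *orbit* is a real trajectory of (7), started before or after any step and continued to the end. A *unit orbit* starts from $(1,1)$, $(0,1)$ or $(1,0)$. The *length* of an orbit is $\operatorname{var}\xi+\operatorname{var}\eta$, where $\operatorname{var}$ denotes total variation. We record three facts.

**(F1)** *While $\xi\ge0$, the inequality $\xi\ge\eta$ persists once it holds. Hence $\xi$ first rises and then falls.* Indeed, a mass step multiplies $\xi-\eta$ by $1-h_i$. A delay step replaces it by $(1-g_i)(\xi-\eta)+g_i(1+\kappa)\xi$.

**(F2)** *Suppose $0\le\xi\le M$ and $|\eta|\le M$. Then both coordinates stay in $[-\max(1,\kappa)M,\,M]$, up to and including the first step that makes $\xi$ negative.* This holds because both updates in (7) are convex combinations.

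**(F3)** *A unit orbit has length at most $(1+\kappa)(1+\operatorname{var}\xi)$.* To see this, note that $|\eta+\kappa\xi|$ is at most $1+\kappa$ initially. A delay step lowers it by exactly the distance that $\eta$ moves. A mass step raises it by at most $\kappa$ times the distance that $\xi$ moves. Thus $\operatorname{var}\eta\le1+\kappa+\kappa\operatorname{var}\xi$.

By (F2), repeated growth requires repeated sign changes of $\xi$. The index limits their number.

**Lemma 2. (Sign Changes)**

*(i) If $s$ has index $0$, every orbit started from $(0,1)$ or $(1,1)$ keeps $\xi\ge0$.*

*(ii) If $s$ has index at most $1$, then $\xi$ changes sign at most three times along any orbit.*

*Proof.* Use $X_1,\dots,X_{N-1}$ as coordinates, with $X_0=0$ and $X_N$ fixed. Up to an additive constant,
$$\frac{V+\theta T}{X_N}=\sum_{i=1}^N\frac{a_i^2}{X_i-X_{i-1}}-\frac1K\sum_{i=1}^{N-1}\Delta_iX_i^K.$$
Its Hessian form, on vectors with $x_0=x_N=0$, is
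$$H(x)=\sum_{i=1}^Nk_i(x_i-x_{i-1})^2-\sum_{i=1}^{N-1}c_ix_i^2,$$
where $k_i=2/(a_iu_i^3)$ and $c_i=(K-1)\Delta_iX_i^{K-2}$.

Consider an orbit whose first coordinate takes the values $\xi_j,\dots,\xi_N$, and put $v_i=X_i\xi_i$. The mass and delay steps read
$$k_i(v_i-v_{i-1})=2u_i^{-2}\eta_i,\qquad 2u_{i+1}^{-2}\eta_{i+1}=2u_i^{-2}\eta_i-c_iv_i.$$
Hence $k_{i+1}(v_{i+1}-v_i)-k_i(v_i-v_{i-1})+c_iv_i=0$ for $j<i<N$. Multiply by $f_i^2v_i$ and sum by parts. For every sequence $f$ supported on $j<i<N$, this gives
$$H(fv)=\sum_{i=j+1}^N k_i\,v_{i-1}v_i\,(f_i-f_{i-1})^2.\tag{8}$$
The *main orbit* starts from $(1,1)$ before the first step. For it, the same formulas hold with $j=0$ and $v_0=0$.

(i) Suppose $v_j=0<v_{j+1}$. This covers the main orbit and the orbits started from $(0,1)$. Assume $v_{j+1},\dots,v_n>0$ with $n<N$, and let $f$ be the indicator of these indices. Then
$$0\le H(fv)=k_{n+1}v_nv_{n+1},$$
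so $v_{n+1}\ge0$. If $v_{n+1}=0$ and $n+1<N$, then $fv$ lies in the kernel of the positive semidefinite Hessian. But row $n+1$ applied to $fv$ gives $-k_{n+1}v_n\ne0$. By induction, $v_i>0$ for $j<i<N$, and $v_N\ge0$.

Thus, at any stage before the end, the main orbit has a state $(\xi,\eta)$ with $\xi>0$. By (F1), also $\xi\ge\eta$. Therefore
$$(1,1)=\xi^{-1}(\xi,\eta)+(1-\eta/\xi)(0,1)$$
is a nonnegative combination of states whose orbits keep $\xi\ge0$.

(ii) Four sign changes would give at least five maximal runs of indices on which $v$ has a constant strict sign. At least three of these runs avoid $j$ and $N$. Let $f$ be constant on each of three such runs and zero elsewhere. Every term of (8) is then nonpositive, so $H\le0$ on a three-dimensional space.

However, a tridiagonal matrix with nonzero off-diagonal entries has a kernel of dimension at most one. So the Hessian has at most two nonpositive eigenvalues, a contradiction. ∎

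**Lemma 3. (Bounded Orbits)** *Let $B=1$ if $s$ has index $0$, and $B=4K^4$ if it has index $1$. Every unit orbit satisfies $|\xi|\le B$ and $|\eta|\le KB$, and has length at most $4KB$.*

*Proof.* Suppose the index is $0$. By Lemma 2 and (F2), the orbits from $(1,1)$ and $(0,1)$ have $0\le\xi\le1$ and $-\max(1,\kappa)\le\eta\le1$. By (F1), $\operatorname{var}\xi$ is at most $1$ and $2$, respectively. By (F3), their lengths sum to at most $5(1+\kappa)\le4K$. The orbit from $(1,0)$ is their difference, and $1+\max(1,\kappa)\le K$. This proves the first case.

Suppose the index is $1$. Cut the orbit at its sign changes into at most four pieces, and apply (F1) and (F2) to each piece or its negative. Each piece multiplies the maximum norm by at most $K$, so $|\xi|,|\eta|\le K^4$. Each piece contributes at most $3K^4$ to $\operatorname{var}\xi$. By (F3), the length is at most $13K^5\le4KB$. ∎

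### C. Main Sensitivity Result

The bound on length lets us sum the nonlinear errors without losing a factor of $N$.

**Theorem 1. (Sensitivity Bound)** *Let $s$ have index at most $1$, let $B$ be as in Lemma 3, and put $\rho=1/(100K^2B^2)$. Each $F\in\{T,V,J\}$ extends holomorphically to a neighborhood of the closed complex disc of radius $\rho$ about $s$, and*
$$|F(s+z)-F(s)|\le F(s)/20\qquad(|z|\le\rho).$$
*In particular, $\rho=1/(100K^2)$ at every local minimizer of $J$.*

*Proof.* We have $|e^y-1-y|\le0.6|y|^2$ for $|y|\le1/4$, and $|\ln(1+x)-x|\le|x|^2$ for $|x|\le1/2$. Hence
$$|\varphi_g(y)-gy|\le2g|y|^2\qquad(0\le g\le1,\ |y|\le1/4).\tag{9}$$

Run (6) from $(z,z)$ with $|z|\le\rho$. At step $n$, let $y_n$ be the argument of $\varphi$. Let $\ell_n$ be the increment that (7) would make from the current state, and write the actual increment as $\ell_n+e_n$. By (9), $|e_n|\le2|y_n||\ell_n|$ whenever $|y_n|\le1/4$.

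Put $S_n=|z|+\sum_{m\le n}|e_m|$. We prove $S_n\le2|z|$ by induction, the case $n=0$ being trivial. The state after $n$ steps is $z$ times the main orbit plus, for each $m\le n$, $e_m$ times a unit orbit started after step $m$. Lemma 3 therefore gives
$$|\xi|\le BS_n,\qquad |\eta|\le KBS_n,\qquad \max_{m\le n+1}|y_m|\le3KBS_n<\tfrac14.$$
Each $\ell_m$ is the same combination of the increments of those orbits. The length bound thus gives $\sum_{m\le n+1}|\ell_m|\le4KBS_n$. Consequently
$$S_{n+1}\le|z|+24K^2B^2S_n^2\le|z|+96K^2B^2|z|^2\le2|z|.$$
This completes the induction. All arguments of $\varphi$ stay strictly inside $|y|<1/4$, so the state is holomorphic in $z$.

Finally, $q_i(s+z)=q_i(s)e^{\eta_i-\xi_N}$ with $|\eta_i-\xi_N|\le3KB\rho$. By (1) and (2), $F$ is a nonnegative combination of products of at most $K+1$ factors $q_i^{\pm1}$. Each product is multiplied by some $e^x$ with $|x|\le3K(K+1)B\rho\le0.045$. Since $e^{0.045}-1<1/20$, the claim follows. ∎

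**Remark:** The index assumption is essential. Suitable $\Delta_i$ and $a_{i+1}$ realize any $g_i,h_i\in(0,1)$. As these tend to $1$, (7) gives $d\ln X_N/ds\to(-\kappa)^{N-1}$, which is exponentially large for $K\ge4$.

## V. Globally Optimal Client Sampling Algorithm

We approximate the curve by a polynomial on each short cell. The approximation may be poor on many cells, but Theorem 1 makes it accurate on the cell containing the optimum. The algorithm need not recognize that cell, because it compares all candidates by their true objective values.

### A. Solving Problem P2′

> **Algorithm 1: Global Client Sampling by Interpolation**
>
> **Input:** $\mathbf a$, $\mathbf t$, $b$, $K$, tolerance $\delta$.
>
> 1. Set $n=\lceil\log_2(1/\delta)\rceil+1$. Cover $[s_0,s_0+\Lambda]$ by cells of length $1/(300K^2)$ with rational endpoints.
> 2. In each cell, evaluate $J(s)$ by (4) at $n$ equally spaced points, and form the interpolating polynomial.
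> 3. Minimize this polynomial over the cell. Record $\mathbf q(\hat s)$ for a minimizer $\hat s$.
>
> **Output:** The recorded distribution with the smallest value of $J$.

**Theorem 2. (Global Optimality)** *Algorithm 1 returns a $\delta$-solution of P2′. It minimizes $O(1+K^2\Lambda)$ univariate interpolants of degree $O(\log(2/\delta))$. Its evaluations of $J$ take*
$$O\big(N(1+K^2\Lambda)\log(2/\delta)\big)$$
*arithmetic operations, powers and exponentials. It can be implemented in polynomial time in the bit model.*

*Proof.* By Lemma 1, some cell $I$ contains a point $s^*$ of index $0$ with $J(s^*)=J^*$. The cell has length $\rho/3$. Theorem 1 and Cauchy's estimate give
$$|J^{(n)}|/n!\le(J^*/20)(2\rho/3)^{-n}\quad\text{on }I.$$
So the interpolant $P$ satisfies
$$\max_I|J-P|\le2^{-n}J^*/20.\tag{10}$$
Since $P(\hat s)\le P(s^*)$, we get $J(\hat s)\le(1+\delta/10)J^*$. Every recorded distribution is feasible, so the output is at least as good. One evaluation of $J$ takes $O(N)$ operations.

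For the bit model, note that $a_1e^s\le X_i\le e^s$ and $e^{-2s}\le u_i^{-2}\le e^{-2s}+t_Ne^{(K-1)s}$. So $\ln X_i$ and $\ln u_i$ have polynomial magnitude. Each step of (4) is $K$-Lipschitz in these logarithms, so $O(N\log K)$ guard bits suffice on every cell. Interpolation at equally spaced points amplifies errors by at most $2^n$. A rational univariate polynomial can be minimized in polynomial time by real root isolation [13].

As $J^*\ge t_1$, polynomially many bits keep the rounding errors below the remaining slack. Finally, round each candidate to a rational distribution and compare the values of $J$ exactly. ∎

**Remark:** For moderate accuracy, a plain line search suffices. Since $J'(s^*)=0$, the Schwarz lemma gives $|J(s^*+z)-J^*|\le J^*|z|^2/(20\rho^2)$. A grid in $s$ of spacing $\sqrt\delta/(100K^2)$ therefore yields a $\delta$-solution. Moreover, the curve (4) does not involve $b$. It can be reused whenever the estimate of $\beta/\alpha$ changes.

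### B. Solving Problem P2

For a fixed integer $R$, the best distribution need not minimize any weighted sum of $V$ and $T$. This is why Theorem 1 allows index $1$.

**Theorem 3. (Integer Number of Rounds)** *A $\delta$-solution of P2 can be computed in polynomial time. The same holds when $R$ is fixed at any feasible value.*

*Proof.* Let $R_0=\lceil(1+b)/\gamma\rceil$, and keep $(\mathbf a,R_0)$ as a candidate. Let $(\mathbf q^*,R^*)$ be optimal. Then
$$R_0\le R^*\le\bar R:=R_0t_N/t_1.$$
If $t_1=t_N$ or $\gamma R^*=1+b$, the candidate is optimal, so assume neither holds.

Call an integer $R\le\bar R$ *admissible* if $\gamma R>1+b$. Such an $R$ satisfies $\gamma R\ge1+b+\omega$, where $1/\omega$ is the product of the denominators of $\gamma$ and $b$.

*1) Locating the optimum.* By (2), $T$ has no stationary point in the open simplex. So the constraint is active at $\mathbf q^*$, and $\nabla V(\mathbf q^*)\ne0$ because $\mathbf q^*\neq\mathbf a$. The first-order conditions give (3) for some $\theta>0$. The second-order conditions make the Hessian of $V+\theta T$ positive semidefinite on a hyperplane. Thus $\mathbf q^*=\mathbf q(s^*)$ with $s^*$ of index at most $1$.

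Put $m_i=(a_i/q_i^*)^2$. Then $m_1\le1$ and $m_N\le(\gamma\bar R/a_N)^2$. Summing (3) and using $a_1\le Q_i\le1$ gives
$$K\theta(t_N-t_1)a_1^{K-1}\le m_N-m_1\le K\theta t_N.$$
The left inequality bounds $\theta$ from above. If $K\theta t_N\le\delta/K$, then every $m_i\le1+\delta/K$. In that case $T(\mathbf a)\le e^{\delta/2}T(\mathbf q^*)$ by (2), so $(\mathbf a,R_0)$ is a $\delta$-solution. Otherwise $\theta$ is also bounded from below, and (5) places $s^*$ in a known interval of polynomial length.

*2) Solving each cell.* Cover that interval by cells of length $1/(4800K^{10})$, and set
$$\lambda=\frac{\delta t_1}{4Kt_N},\qquad \sigma=\min\Big\{\frac{\lambda\omega}4,\frac{\delta t_1}8\Big\}.$$
Interpolate $T$ and $V$ on each cell. By the argument for (10), we obtain in polynomial time rational polynomials $P_T$ and $P_V$ whose errors are at most $\sigma$ on the cell containing $s^*$. Put $U=(P_V-\sigma)/\gamma$. On each cell, minimize $R\,P_T(s)$ over admissible $R$ and points $s$ with $U(s)\le R$.

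To do this, split the cell at the critical points of the nonconstant polynomials among $P_T$, $U$ and $UP_T$. All three are monotone on each piece. For fixed $R$, some optimum is at an end of the piece or at a root of $U=R$. At an end, the objective is linear in $R$. Along the roots, it equals the monotone function $UP_T$. In both cases only the smallest and largest possible $R$ need checking, which takes polynomial time [13].

*3) Restoring feasibility.* For each resulting pair $(\hat s,\hat R)$, form $\hat{\mathbf q}=(1-\lambda)\mathbf q(\hat s)+\lambda\mathbf a$. Consider the cell containing $s^*$, where $(s^*,R^*)$ is feasible for the cell problem. Convexity gives
$$V(\hat{\mathbf q})\le(1-\lambda)(\gamma\hat R+2\sigma)+\lambda(\gamma\hat R-\omega)\le\gamma\hat R-\lambda\omega/2.$$
Also, $T(\hat{\mathbf q})\le P_T(\hat s)+\sigma+K\lambda t_N$ and $P_T(\hat s)\ge7t_1/8$. Hence
$$\hat R\,T(\hat{\mathbf q})\le\big(1+\tfrac{3\delta}7\big)\hat RP_T(\hat s)\le\big(1+\tfrac{3\delta}7\big)\big(1+\tfrac\delta8\big)R^*T(\mathbf q^*).$$
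Both bounds leave room for rounding. Return the best rounded candidate that is feasible.

For fixed $R$, use the same proof with $R_0=\bar R=R$ and only that value admissible. ∎

Taking $R=1$ and varying $\gamma$, Theorem 3 computes any point of the trade-off curve between variance and round time, including its non-convex parts.

### C. Random Round Times

Now let the clients' times be random, independent of each other and of the draws. Let $T(\mathbf q)$ be the expected maximum time over the sampled set. The clients no longer have a fixed order, and the chain structure is lost.

**Theorem 4. (Hardness)** *Suppose each round time takes at most two values. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $\delta$-solutions of P2′.*

The reduction gives each client two equally good sampling rates. Put $\chi(x)=(1-x/K)^K$.

**Lemma 4. (Double Well)** *There are absolute constants $K_0\in\mathbb N$ and $c\in(0,1)\cap\mathbb Q$ with the following property. For $K\ge K_0$ and rational $d\in[2,2+c]$, there are $A,w\in[c,1/c]$ and $l\in[2,3]$ such that $\psi(x)=A/x-w\chi(x)+x$ satisfies $\psi(l+d)=\psi(l)$ and*
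$$\psi(x)-\psi(l)\ge c\min\{1,\,(x-l)^2,\,(x-l-d)^2\}\qquad(0<x\le K).$$
*The numbers $A,w,l$ can be approximated in polynomial time.*

*Proof.* Write $r=l+d$, $D=-\chi'$ and $\bar D=(\chi(l)-\chi(r))/d$. Choose $l$ so that
$$\frac rl=\frac{D(l)-\bar D}{\bar D-D(r)},\tag{11}$$
and let $(A,w)$ solve the linear system $\psi'(l)=\psi'(r)=0$. By (11), the chord of $\psi$ over $[l,r]$ has slope $(l\psi'(l)+r\psi'(r))/(l+r)=0$.

In the limit $\chi(x)=e^{-x}$, $d=2$, the right side of (11) is the constant $(e^2+1)/(e^2-3)$. So $l=(e^2-3)/2$ is a simple root. The linear system is nonsingular there, with $A\approx30.1$ and $w\approx47.1$. By $C^1$ convergence, these properties persist for large $K$ and $d$ near $2$, and bisection finds $l$.

The function $x^3(1-x/K)^{K-2}$ is strictly unimodal, so $\psi''$ has at most two zeros. Rolle's theorem places two in $(l,r)$. Hence $\psi''>0$ outside $(l,r)$, and $l,r$ are the only minimizers. The same holds for the limit function. The uniform bound follows from $C^2$ convergence on $[1,6]$ and monotonicity outside that interval. ∎

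*Proof of Theorem 4.* Let $y_1,\dots,y_n$ be positive integers with sum $Y$, where $n$ is even. Deciding whether some $n/2$ of them sum to $Y/2$ is NP-complete [14, SP12].

Set $K=K_0+5n$ and $d_i=2+cy_i/Y$. Take $A_i,w_i,l_i,\psi_i$ from Lemma 4. Add a client $0$ with
$$l_0=K-\sum_{i\ge1}(l_i+d_i/2)\ge1,\qquad A_0=l_0^2,\qquad w_0=0,$$
so that $\psi_0(x)-\psi_0(l_0)\ge(x-l_0)^2/K$. For $x=K\mathbf q$, define
$$\Psi(x)=\sum_{i=0}^n\big(\psi_i(x_i)-\psi_i(l_i)\big).$$

In a yes-instance, $\Psi=0$ at some feasible $x$. In a no-instance, every subset sum of the $d_i$ differs from $\frac12\sum_i d_i$ by at least $c/(2Y)$. Some $x_i$ must then be at distance at least $c/(2Y(n+1))$ from the minimizers of $\psi_i$. So, for every feasible $x$,
$$\Psi(x)\ge\zeta:=\frac cK\Big(\frac{c}{2Y(n+1)}\Big)^2.$$

Now take $a_i^2=A_i/K$ and $b=M$. Client $i$ takes time $M+w_i/\nu$ with probability $\nu$, and time $M$ otherwise. Put $W=\sum_iw_i$. Client $i$ is sampled with probability $1-\chi(x_i)$. Bounding the maximum delay above by the sum, and below using the events that exactly one client is delayed, gives
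$$0\le M+\sum_iw_i(1-\chi(x_i))-T\le n\nu W.$$
Let $C=W-K+\sum_i\psi_i(l_i)$, so that $V-M+\sum_iw_i(1-\chi(x_i))=\Psi+C$. Expanding $J=TV$ gives
$$\Psi+C-n\nu W\le J/M-M\le(\Psi+C)(1+W/M).$$

Choose $\nu$, $1/M$ and then $\delta$ sufficiently small, each with polynomially many bits. In a yes-instance, every $\delta$-solution then has $\Psi<\zeta/2$. Evaluating $\Psi$ at the output therefore decides the instance. Rounding the $a_i$ and $w_i$ to relative error $\delta$ changes $J$ by a factor $1+O(\delta)$, which does not affect the argument. ∎

## VI. Analytical Evaluation

We return to fixed round times and compare the optimum of P2′ with three baselines. All comparisons are proved; we report no experiments.

### A. Mean-Time Surrogate

Problem P3 of [1] replaces $T$ by $\sum_iq_it_i$. Let $\tilde{\mathbf q}$ be an exact solution of P3.

**Proposition 1.**

*(i) For each $K$, the supremum of $J(\tilde{\mathbf q})/J^*$ over all instances is $K$.*

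*(ii) Let $a_i=1/N$ and $b=0$. Draw the $t_i$ once, independently, from the unit exponential law used in the simulations of [1]. Almost surely,*
$$\liminf_{K\to\infty}\ \liminf_{N\to\infty}\ J(\tilde{\mathbf q})/J^*\ge\pi.$$

*Proof.* For $b=0$, we have $\tilde q_i\propto a_i/\sqrt{t_i}$ by [1, Cor. 2].

(i) The upper bound follows from $\sum_iq_it_i\le T\le K\sum_iq_it_i$. For the lower bound, take $\mathbf a=(\lambda,1)$, $\mathbf t=(\lambda^4,1)$ and $b=0$, and let $\lambda\to0$. Then $\tilde q_2=\lambda/(1+\lambda)$, so
$$J(\tilde{\mathbf q})\ge\frac{1-(1-\tilde q_2)^K}{\tilde q_2}\to K.$$
Sampling in proportion to $\mathbf a$ gives $J\le(1+\lambda)^2$.

(ii) Let $N\to\infty$ and apply the strong law of large numbers. Then $V(\tilde{\mathbf q})\to\Gamma(\frac12)\Gamma(\frac32)=\pi/2$. The mass of $\tilde{\mathbf q}$ on times above $\tau$ tends to $\pi^{-1/2}\int_\tau^\infty t^{-1/2}e^{-t}\,dt$. At $\tau=\ln K-\ln\ln K$, this is of order $\sqrt{\ln K}/K$. Hence $T(\tilde{\mathbf q})\ge(1-o(1))\ln K$.

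For comparison, let $\tau'=\frac12\ln(K\ln K)$. Spread mass $1/K$ uniformly over the clients slower than $\tau'$, and the rest uniformly over the others. In the limit,
$$V\le\frac K{K-1}+\frac1{\ln K},\qquad T\le\tau'+K\sum_iq_i(t_i-\tau')_+=\tau'+1.$$
Thus $J^*\le(\frac12+o(1))\ln K$. ∎

### B. Local Search

Statistical sampling is one of the starting points suggested in [4].

**Proposition 2.** *For every $K\ge2$ and $C>0$, there is a two-client instance with a local minimum of value above $CJ^*$. In that instance, every continuous path from $\mathbf a$ along which $J$ does not increase stays above $CJ^*$.*

*Proof.* Take $\mathbf a=(\lambda,1-\lambda)$ and $\mathbf t=(\lambda,1)$, and write $x=q_1$. As $\lambda\to0$, $J$ tends pointwise to
$$J_0(x)=(1-x^K)\Big(b+\frac1{1-x}\Big).$$
We have $J_0(0)=1+b$, $J_0'(0)=1$ and $J_0(1^-)=K$. Choose $x_0\in(0,\frac12]$ with $J_0(x_0)>1+b$.

For small $\lambda<x_0$, the value of $J$ at $x_0$ exceeds $1+b\ge J(\mathbf a)$, and $J^*\le K+1$. So $(0,x_0)$ contains a local minimum and every descent path from $\mathbf a$. On this interval $J\ge\frac34(1+b)$. It suffices to choose $b$ large at the outset. ∎

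### C. Enumeration of Stationary Points

**Proposition 3.** *For all $N,K\ge2$, some instance of P2′ has at least $2^N-1$ stationary points.*

*Proof.* We choose the parameters inductively so that $X_i(s)$ lies alternately below and above some level $L_i>0$ at $2^i$ increasing values of $s$, starting below. This is immediate for $i=1$.

Given the claim for $i$, choose $0<L_-<L_i<L_+$ so that those $2^i$ values of $X_i$ lie outside $[L_-,L_+]$. Choose $d>0$ so that $f(x)=x+dx^{-\kappa}$ satisfies $f(L_-)=f(L_+)$, and call this value $L_{i+1}$. Since $f$ is strictly convex, $f(X_i)>L_{i+1}$ at all $2^i$ points. Between each two consecutive points there is one with $X_i=L_i$, where $f(X_i)<L_{i+1}$.

Set $a_{i+1}=d\sqrt{\Delta_i}$. By (4), $X_{i+1}\to f(X_i)$ pointwise as $\Delta_i\to\infty$. So for large $\Delta_i$, $X_{i+1}$ alternates at $2^{i+1}-1$ points, starting above. Since $X_{i+1}(s)\to0$ as $s\to-\infty$, we gain one more point on the left. This completes the induction.

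The curve depends on neither $t_1$ nor $b$ once the gaps $\Delta_i$ are fixed. Put $b=t_1L_N^{K+1}/K$ and let $t_1\to\infty$. Then $KV/T\to L_N^{K+1}$ at the $2^N$ chosen points. For large $t_1$, the function $\theta(s)-V(s)/T(s)$ therefore has at least $2^N-1$ zeros. Each gives a stationary point of $J$, and these points are distinct by (5). ∎

## VII. Conclusion and Future Work

With fixed round times, the exact sampling problem of [1] can be solved globally in polynomial time. Its optimality recursion can be exponentially unstable, but not at the points that an optimizer needs to find. Independent randomness in the round times makes high-precision optimization NP-hard.

These results concern P2, which is built from a convergence bound, so gains in actual training time depend on how well that bound predicts the number of rounds. We have not optimized the powers of $K$. Two questions remain open here: how many local minima P2′ can have, and whether random round times admit an algorithm polynomial in $1/\delta$.
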